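# Variational inequalities on weakly compact sets without convex values

Claude

*Autonomous unpublished manuscript*

**Abstract** Chiang proved that a generalized variational inequality on a weakly compact convex set Ω is solvable if the mapping has nonempty convex weak-star compact values and satisfies a one-sided continuity condition, called (WSC). We keep the compactness of the values and replace their convexity by an acyclicity condition on their restrictions to faces of Ω. Upper semicontinuity is not assumed. The (WSC) inequality is needed only on polytopes, together with a limit condition of Brezis–Nirenberg–Stampacchia type, or only on segments, together with a condition of Brezis type. In particular, star-shaped values suffice on every Ω. For separable Ω, we show that acyclic values always suffice under (WSC) if and only if Ω has dimension at most one or lies in no closed hyperplane. This fails in a Hilbert space of dimension $2^{\aleph_0}$. In reflexive spaces, we also obtain an alternative between solutions of complementarity problems and exceptional families of elements.

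**Keywords** Generalized variational inequalities · Acyclic values · Faces of convex sets · Exceptional families of elements

## 1 Introduction

Let $X$ be a real normed space with dual $X^*$, and let $X_s^*$ denote $X^*$ with the weak-star topology. We write $\langle y,x\rangle$ for the pairing and $x_n\overset{w}{\to}x$ for weak convergence. A multivalued mapping $T$ from a nonempty convex set $\Omega\subset X$ into $X^*$ has the graph $\mathcal G_T=\{(x,y):x\in\Omega,\ y\in T(x)\}$. The generalized variational inequality GVI$(T,\Omega)$ asks for $(\widehat x,\widehat y)\in\mathcal G_T$ such that

$$\langle\widehat y,u-\widehat x\rangle\ge0\quad\text{for all }u\in\Omega .$$

On a closed convex cone $\Omega$, this is the multivalued complementarity problem MCP$(T,\Omega)$. Let $\Omega^*$ be the dual cone and $J$ the normalized duality mapping. A family $\{x_r:r>0\}\subset\Omega$ is an exceptional family of elements (EFE) for $(T,\Omega)$ if $\|x_r\|\to\infty$ as $r\to\infty$ and there are $y_r\in T(x_r)$, $z_r\in J(x_r)$ and $t_r>0$ with $t_rz_r+y_r\in\Omega^*$ and $\langle t_rz_r+y_r,x_r\rangle=0$.

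Call a sequence $\{(x_n,y_n)\}$ in $\mathcal G_T$ with $x_n\overset{w}{\to}x\in\Omega$ *dominated* if some $y\in T(x)$ satisfies

$$\liminf_{n\to\infty}\langle y_n,u-x_n\rangle\le\langle y,u-x\rangle\quad\text{for all }u\in\Omega. \tag{1.1}$$

The (WSC) condition of Chiang [7] says that every such sequence is dominated. By [7, Theorem 3.1], GVI$(T,\Omega)$ is solvable if $\Omega$ is weakly compact and $T$ satisfies (WSC) and has nonempty convex compact values in $X_s^*$.

For single valued or convex valued mappings, weaker limit conditions are known. They include the pseudomonotonicity of Brezis [4] and Browder and Hess [6], and the condition of Brezis, Nirenberg and Stampacchia [5], whose multivalued form is studied in [9]. See also [10, 11], and see [16] for a comparison of these notions. Nonconvex values have been treated by Saigal [14] in finite dimensions, using the Eilenberg–Montgomery theorem [8], and in infinite dimensions in [1, 13]. To our knowledge, the results for nonconvex values rely on upper semicontinuity of the mapping.

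The purpose of this paper is to remove convexity of the values from Chiang's theorem without adding upper semicontinuity. Passing to convex hulls creates false solutions, and a mapping satisfying (WSC) need not even contain an upper semicontinuous mapping with nonempty values (Example 2.1). Our starting point is that (1.1) gives two-sided information in those directions in which $\Omega$ extends both ways from $x$. It turns out that only the restriction of $T(x)$ to these directions has to be acyclic.

In Sect. 2, we formulate this requirement, called the (FA) condition, and several weakenings of (WSC). In Sect. 3, we prove the existence theorems and apply them to complementarity problems. We then determine the separable weakly compact convex sets on which acyclicity of the values themselves suffices, and show that separability cannot be dropped.

## 2 The (FA) condition

In this section, $\Omega\subset X$ is nonempty and convex, and $T$ has nonempty compact values in $X_s^*$. A *polytope of* $\Omega$ is the convex hull $Q$ of a nonempty finite subset of $\Omega$, and $\operatorname{ri}Q$ is its relative interior. Recall that if $a\in Q$, then every $x\in\operatorname{ri}Q$ has the form $(1-t)u+ta$ with $u\in Q$ and $0<t\le1$. If $a\in\operatorname{ri}Q$, then every point of this form lies in $\operatorname{ri}Q$.

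Let $M$ be the closed linear span of $\Omega-\Omega$. For $x\in\Omega$, put

$$L_x=\{v\in X: x\pm\varepsilon v\in\Omega\text{ for some }\varepsilon>0\}.$$

This linear subspace of $M$ consists of the directions of the smallest face of $\Omega$ containing $x$. By convexity,

$$L_a\subset L_{(1-t)u+ta}\quad\text{for }a,u\in\Omega\text{ and }0<t\le1. \tag{2.1}$$

Hence $L_x$ is the same subspace $L_Q$ for all $x\in\operatorname{ri}Q$, and $Q-Q\subset L_Q$.

For a subspace $L\subset X$, we give $T(x)|_L=\{y|_L:y\in T(x)\}\subset\mathbb R^L$ the topology of pointwise convergence. It is a compact Hausdorff space.

Two consequences of (1.1) will be used often. A weakly convergent sequence is dominated as soon as one of its subsequences is. If all its subsequences are dominated, then

$$\sup_n\langle y_n,u-x_n\rangle<\infty\quad\text{for every }u\in\Omega. \tag{2.2}$$

**Theorem 2.1** *Let $Q$ be a polytope of $\Omega$ and $L=L_Q$. Suppose that every sequence $\{(x_n,y_n)\}$ in $\mathcal G_T$ with $x_n\in\operatorname{ri}Q$ and $x_n\to x\in\operatorname{ri}Q$ is dominated. Then $x\mapsto T(x)|_L$ is upper semicontinuous from $\operatorname{ri}Q$ into $\mathbb R^L$.*

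*Proof* We may assume that $Q$ is not a point. Consider a sequence as in the statement. We first show that $b_n=\langle y_n,x_n-x\rangle$ tends to $0$. Choose a basis $v_1,\dots,v_d$ of $\operatorname{span}(Q-Q)$ with $x\pm v_i\in Q$, and let $m_n=\max_i|\langle y_n,v_i\rangle|$. Expanding $x_n-x$ in this basis gives $|b_n|\le\varepsilon_nm_n$ with $\varepsilon_n\to0$. By (2.2) at the points $x\pm v_i$, there is a constant $C$ such that $\pm\langle y_n,v_i\rangle-b_n\le C$. Thus $m_n\le C+\varepsilon_nm_n$. So $\{m_n\}$ is bounded and $b_n\to0$.

If upper semicontinuity fails at $x$, there are an open set $O\supset T(x)|_L$ and such a sequence with $y_n|_L\notin O$ for all $n$. By compactness, there are a finite set $F\subset L$ and $\varepsilon>0$ such that $O$ contains every function that is $\varepsilon$-close on $F$ to a member of $T(x)|_L$. After rescaling $F$ and $\varepsilon$, we have $x\pm v\in\Omega$ for all $v\in F$.

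By (2.2) and $b_n\to0$, the sequences $\{\langle y_n,v\rangle\}$, $v\in F$, are bounded. Pass to a subsequence along which they converge, say to $c_v$. Applying (1.1) to this subsequence at $u=x\pm v$, we find $y\in T(x)$ with $\pm c_v\le\pm\langle y,v\rangle$ for all $v\in F$. Hence $c_v=\langle y,v\rangle$, and $y_n|_L\in O$ for large $n$. This is a contradiction. □

Fix a nonzero abelian group $G$. A nonempty compact Hausdorff space is *acyclic* if its reduced Čech cohomology with coefficients in $G$ vanishes. Contractible compact spaces are acyclic, and acyclic spaces are connected. Acyclicity of $T(x)$ always refers to the weak-star topology.

We say that $T$ is *facially acyclic*, or satisfies the **(FA) condition**, if for every nonempty finite set $E\subset\Omega$ there is $a\in\Omega$ such that

$$T(x)|_{L_x}\text{ is acyclic for every }x\in\operatorname{ri}\operatorname{co}(E\cup\{a\}).$$

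**Theorem 2.2** *Each of the following implies* (FA).

(i) *The values of $T$ are star-shaped; for instance, they are convex.*

(ii) *Some $L_a$ is dense in $M$, and $T(x)|_M$ is acyclic whenever $L_x$ is dense in $M$.*

(iii) *$X$ is an infinite dimensional Banach space, $\operatorname{int}\Omega\ne\emptyset$, and $T(x)$ is acyclic for all $x\in\operatorname{int}\Omega$ outside a countable union $N$ of norm compact sets.*

*Moreover, some $L_a$ is dense in $M$ if $\Omega$ has an interior point, has a centre of symmetry, or is separable and norm complete.*

*Proof* (i) Linear images of star-shaped sets are star-shaped, hence contractible.

(ii) Use the same $a$ for every $E$. If $x\in\operatorname{ri}\operatorname{co}(E\cup\{a\})$, then $L_x$ is dense in $M$ by (2.1). Restriction is therefore a continuous bijection from $T(x)|_M$ onto $T(x)|_{L_x}$. By compactness, it is a homeomorphism.

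(iii) The subspace $\operatorname{span}(N\cup E)$ is $\sigma$-compact, hence meagre. Choose $a\in\operatorname{int}\Omega$ outside it. Every $x\in\operatorname{ri}\operatorname{co}(E\cup\{a\})$ is a convex combination with positive weight on $a$. So $x\in\operatorname{int}\Omega\setminus N$ and $L_x=X$.

For the last assertion, an interior point or a centre of symmetry can serve as $a$. In the separable case, we use the standard averaging that produces quasi relative interior points; cf. [3]. Take a dense sequence $\{u_k\}$ in $\Omega$ and numbers $\lambda_k>0$ with $\sum\lambda_k=1$ and $\sum\lambda_k\|u_k\|<\infty$. By completeness, the points

$$a=\sum_j\lambda_ju_j\quad\text{and}\quad w_k=(1-\lambda_k)^{-1}\sum_{j\ne k}\lambda_ju_j$$

belong to $\Omega$. Since $a=\lambda_ku_k+(1-\lambda_k)w_k$, we have $u_k-a\in L_a$. These vectors span a dense subspace of $M$. □

Every weakly compact subset of $X$ is norm complete, since it is closed in the completion of $X$.

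### 2.1 Weakening the (WSC) condition

In the following conditions, $\{(x_n,y_n)\}$ is an arbitrary sequence in $\mathcal G_T$ with $x_n\overset{w}{\to}x\in\Omega$.

(P) If all $x_n$ lie in one polytope of $\Omega$, the sequence is dominated.

(S) If all $x_n$ lie in one closed segment in $\Omega$, the sequence is dominated.

(B) If $\limsup_n\langle y_n,x_n-x\rangle\le0$, the sequence is dominated.

(C) If $E\subset\Omega$ is finite, $x\in E$, and $\langle y_n,u-x_n\rangle\ge0$ for all $u\in E$ and all $n$, then some $y\in T(x)$ satisfies $\langle y,u-x\rangle\ge0$ for all $u\in E$.

Taking $u=x$ in the premise of (C) gives the premise of (B). Hence

$$\text{(WSC)}\Rightarrow\text{(P)}\Rightarrow\text{(S)}\qquad\text{and}\qquad\text{(WSC)}\Rightarrow\text{(B)}\Rightarrow\text{(C)}.$$

*Remark 2.1* For single valued $T$, condition (B) is Brezis pseudomonotonicity on $\Omega$, and (S) follows from hemicontinuity.

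Condition (P) holds if $T$ is upper semicontinuous from each polytope into $X_s^*$. Indeed, $\{y_n\}$ is then relatively compact in $X_s^*$, so $\langle y_n,x_n-x\rangle\to0$, and any cluster point of $\{y_n\}$ lies in $T(x)$ and satisfies (1.1).

For convex values, put $h(x,u)=\max_{y\in T(x)}\langle y,u-x\rangle$. The sequential form of the condition in [5, 9] says that $h(x,u)\ge0$ whenever $x_n\overset{w}{\to}x$ and all $h(x_n,\cdot)$ are nonnegative on $[x,u]$. Under the premise of (C), it gives $h(x,\cdot)\ge0$ on $\operatorname{co}(E)$. By the minimax theorem, it therefore implies (C).

In the examples, $|\cdot|$ is the Euclidean norm and $\omega(\theta)=(\cos\theta,\sin\theta)$. An *arc* is a set norm homeomorphic to $[0,1]$.

*Example 2.1* Let $\Omega$ be the closed unit disc in $\mathbb R^2$ and $\Sigma=\omega([0,\pi])$. Put $T(x)=\Sigma$ for $|x|<1$ and $T(x)=\Sigma-3x$ for $|x|=1$. The values are arcs, so (FA) holds. Condition (WSC) follows from the compactness of $\Sigma$ and the inequality $\langle-3x,u-x\rangle\ge0$ for $|x|=1$ and $u\in\Omega$.

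The values on the boundary have distance at least $1$ from $\Sigma$. So $T$ contains no upper semicontinuous mapping with nonempty values. Also, $0\in\operatorname{co}(\Sigma)\setminus\Sigma$. Thus every interior point solves the problem for $\operatorname{co}T$, but none solves the problem for $T$.

*Example 2.2* Acyclicity is needed in every degree $k\ge0$. On the closed unit ball of $\mathbb R^{k+1}$, let $T(x)=\{x/|x|\}$ for $x\ne0$, and let $T(0)$ be the unit sphere. The graph is compact, so (WSC) holds. The values have no reduced cohomology outside degree $k$, and the problem has no solution.

*Example 2.3* Conditions (FA), (S) and (C) together do not give a solution. On the closed unit disc, put

$$T(r\omega(\varphi))=\{\omega(\min\{\varphi/r,2\pi\})\}\quad(0<r\le1,\ 0\le\varphi<2\pi),$$

and $T(0)=\{(1+\theta)\omega(\theta):0\le\theta\le2\pi\}$. The values are points and one arc, so (FA) holds. The mapping is continuous away from $0$. On each ray from $0$, it equals $\omega(0)\in T(0)$ near $0$, which gives (S). Every unit vector has a positive multiple in $T(0)$, which gives (C). Finally, no value contains $0$, and $T(x)=\{x\}$ for $|x|=1$. So there is no solution.

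## 3 Existence results for GVI

Our main result is the following.

**Theorem 3.1** *Let $\Omega\subset X$ be nonempty, weakly compact and convex. Let $T$ have nonempty compact values in $X_s^*$ and satisfy* (FA). *If $T$ satisfies* (P) *and* (C), *then* GVI$(T,\Omega)$ *has a solution.*

It contains [7, Theorem 3.1] and improves it in three respects.

(1) Convexity of the values is replaced by (FA). Example 2.1 shows that this gain cannot be obtained by convexification or by passing to an upper semicontinuous selection.

(2) On large parts of $\Omega$, the values may be arbitrary nonempty compact sets, subject only to (P) and (C); see Theorem 2.2(ii) and (iii).

(3) Condition (WSC) is replaced by (P) and (C). By Remark 2.1, the theorem also covers convex valued mappings that are upper semicontinuous on polytopes and satisfy the condition of [5, 9].

We first recall the coincidence theorem of Eilenberg and Montgomery [8], with its usual proof. It rests on the Vietoris–Begle theorem [15, Sect. 6.9]: a continuous surjection between compact Hausdorff spaces with acyclic fibres induces isomorphisms in Čech cohomology.

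**Lemma 3.1** *Let $K$ be a polytope of dimension $d\ge1$ and $Z$ a compact Hausdorff space. Let $p,q:Z\to K$ be continuous, with $p$ onto and all its fibres acyclic. Then $p(z)=q(z)$ for some $z$.*

*Proof* After a homeomorphism, $K$ is a Euclidean ball with boundary $S$. Suppose that there is no coincidence. Let $r(z)$ be the point where the ray from $q(z)$ through $p(z)$ leaves $K$. Then $r:Z\to S$ is continuous and agrees with $p$ on $p^{-1}(S)$. So the isomorphism $p^*:\widetilde H^{d-1}(S)\to\widetilde H^{d-1}(p^{-1}(S))$ factors through $\widetilde H^{d-1}(Z)\cong\widetilde H^{d-1}(K)=0$. This contradicts $\widetilde H^{d-1}(S)\cong G\ne0$. □

Next we solve the problem on a polytope. Theorem 2.1 gives no information on its relative boundary, so we approach the boundary from inside.

**Lemma 3.2** *Let $T$ have nonempty compact values in $X_s^*$, and let $Q$ be a polytope of $\Omega$ such that:*

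(a) *$T(x)|_{L_Q}$ is acyclic for all $x\in\operatorname{ri}Q$;*

(b) *every sequence $\{(x_n,y_n)\}$ in $\mathcal G_T$ with $x_n\in\operatorname{ri}Q$ and $x_n\to x\in Q$ is dominated.*

*Then there is $(x,y)\in\mathcal G_T$ with $x\in Q$ and $\langle y,u-x\rangle\ge0$ for all $u\in Q$.*

*Proof* We may assume that $Q$ is not a point. Fix $c\in\operatorname{ri}Q$. For $0<t<1$, the polytope $Q_t=(1-t)Q+tc$ lies in $\operatorname{ri}Q$. By Theorem 2.1, the set

$$Z_t=\{(x,\eta):x\in Q_t,\ \eta\in T(x)|_{L_Q}\}$$

is the graph of an upper semicontinuous mapping with compact values on a compact set. So it is compact. By (a), the projection $p:Z_t\to Q_t$ is onto and has acyclic fibres.

Give $V=\operatorname{span}(Q-Q)\subset L_Q$ an inner product, and let $g(\eta)\in V$ represent $\eta|_V$. As in the usual fixed point formulation of variational inequalities (cf. [14]), let $q(x,\eta)$ be the point of $Q_t$ nearest to $x-g(\eta)$. Then $q:Z_t\to Q_t$ is continuous. At a coincidence $(x,\eta)$ of $p$ and $q$, we have $\eta(w-x)\ge0$ for all $w\in Q_t$.

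Take $t_n\to0$. We obtain $(x_n,y_n)\in\mathcal G_T$ with $x_n\in\operatorname{ri}Q$ and

$$(1-t_n)\langle y_n,u-x_n\rangle+t_n\langle y_n,c-x_n\rangle\ge0\quad\text{for all }u\in Q.$$

Passing to a subsequence, assume that $x_n\to x\in Q$. By (b) and (2.2), $\langle y_n,c-x_n\rangle$ is bounded above. Hence $\liminf_n\langle y_n,u-x_n\rangle\ge0$ for every $u\in Q$. Now (b) supplies the required $y\in T(x)$. □

*Proof of Theorem 3.1* The passage from polytopes to $\Omega$ follows [5, 7]. For a nonempty finite set $E\subset\Omega$, let

$$S_E=\{x\in\Omega:\text{some }y\in T(x)\text{ satisfies }\langle y,u-x\rangle\ge0\text{ for all }u\in E\}.$$

Choose $a$ as in (FA). The polytope $Q=\operatorname{co}(E\cup\{a\})$ satisfies (a), and it satisfies (b) by (P). So $S_E\ne\emptyset$. Since $S_{E\cup E'}\subset S_E\cap S_{E'}$ and $\Omega$ is weakly compact, some $\widehat x\in\Omega$ lies in the weak closure of every $S_E$.

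Let $E$ contain $\widehat x$. In a normed space, each point in the weak closure of a relatively weakly compact set is the weak limit of a sequence from that set [12, Sect. 2.8]. So there are $x_n\in S_E$ with $x_n\overset{w}{\to}\widehat x$. By (C), the set

$$D_E=\{y\in T(\widehat x):\langle y,u-\widehat x\rangle\ge0\text{ for all }u\in E\}$$

is nonempty. These sets are compact in $X_s^*$ and decrease as $E$ grows. They therefore have a common element $\widehat y$, and $(\widehat x,\widehat y)$ is a solution. □

By Example 2.3, (P) cannot be weakened to (S) in Theorem 3.1. It can be if (C) is strengthened to (B).

**Theorem 3.2** *Let $\Omega\subset X$ be nonempty, weakly compact and convex. Let $T$ have nonempty compact values in $X_s^*$ and satisfy* (FA). *If $T$ satisfies* (S) *and* (B), *then* GVI$(T,\Omega)$ *has a solution.*

*Proof* Condition (C) follows from (B). The preceding proof used (P) only to obtain (b) for polytopes $Q$ satisfying (a). Let $Q$ be such a polytope, and let $\{(x_n,y_n)\}$ be as in (b). By (B), it suffices to prove that $\limsup_n\langle y_n,x_n-x\rangle\le0$. Otherwise, after passing to a subsequence,

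$$\langle y_n,x_n-x\rangle>\delta_n:=\|x_n-x\|^{1/2}>0\quad\text{for all }n.$$

Fix $n$, put $v=x_n-x$, and let

$$I(t)=\{t\langle y,v\rangle:y\in T(x+tv)\},\qquad0<t\le1.$$

Since $x+tv\in\operatorname{ri}Q$ and $v\in L_Q$, each $I(t)$ is connected by (a). For small $\varepsilon>0$, the segment $[x,x+(1+\varepsilon)v]$ lies in $Q$. By (S), Theorem 2.1 applies to it and shows that $I$ is upper semicontinuous on $(0,1]$. Hence $\bigcup_tI(t)$ is an interval.

This interval contains a number greater than $\delta_n$. It also contains a number less than $\delta_n$. Indeed, if $t_k\downarrow0$ and $y'_k\in T(x+t_kv)$, then $(1-t_k)\langle y'_k,v\rangle$ is bounded above by (S) and (2.2) at $u=x_n$. So $\limsup_kt_k\langle y'_k,v\rangle\le0$. Consequently, there are $z_n\in(x,x_n]$ and $w_n\in T(z_n)$ with

$$\langle w_n,z_n-x\rangle=\delta_n .$$

Now $z_n\to x$ and $\delta_n\to0$, so (B) applies to every subsequence of $\{(z_n,w_n)\}$. By (2.2) at the vertices of $Q$, there is $C>0$ such that $\langle w_n,u-x\rangle\le C$ for all $u\in Q$ and all $n$.

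A polytope coincides near each of its points with a cone having that point as vertex. So there is $\rho>0$ such that $x+\rho(z-x)/\|z-x\|\in Q$ for all $z\in Q\setminus\{x\}$. Taking $z=z_n$ gives

$$\rho\delta_n\le C\|z_n-x\|\le C\delta_n^2,$$

which is impossible for large $n$. □

In the next two corollaries, $T$ has nonempty compact values in $X_s^*$ and satisfies either (P) and (C), or (S) and (B). Both pairs of conditions follow from (WSC). The first corollary is immediate from Theorem 2.2.

**Corollary 3.1** *Let $\Omega$ be nonempty, weakly compact and convex. Then* GVI$(T,\Omega)$ *has a solution in each of the following cases.*

(i) *The values of $T$ are star-shaped.*

(ii) *$\Omega$ is separable, has an interior point, or has a centre of symmetry, and every $T(x)|_M$ is acyclic.*

By the Hahn–Banach theorem, $M=X$ exactly when $\Omega$ lies in no closed hyperplane. In that case, the last requirement in (ii) says that the values of $T$ are acyclic.

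**Corollary 3.2** *Let $\Omega$ be a closed convex cone in a reflexive Banach space $X$, and let $T$ satisfy* (FA). *Then* MCP$(T,\Omega)$ *has a solution, or there is an EFE for $(T,\Omega)$. This applies if the values of $T$ are star-shaped. It also applies if they are acyclic, $X$ is separable and $\Omega-\Omega$ is dense.*

*Proof* The sets $\Omega_r=\{x\in\Omega:\|x\|\le r\}$, $r>0$, are weakly compact. Conditions (P), (C), (S) and (B) pass to $\Omega_r$.

To check (FA) on $\Omega_r$, let $E\subset\Omega_r$ be nonempty and finite. Apply (FA) on $\Omega$ to $E\cup\{0\}$, obtaining $Q=\operatorname{co}(E\cup\{0,a\})$. Choose $b\in\operatorname{ri}Q$ with $\|b\|<r$. Every $x\in\operatorname{ri}\operatorname{co}(E\cup\{b\})$ lies in $\operatorname{ri}Q$ and has norm less than $r$. For such $x$, the space $L_x$ is the same for $\Omega$ and $\Omega_r$. So (FA) holds on $\Omega_r$.

Thus each GVI$(T,\Omega_r)$ has a solution $(x_r,y_r)$. By [2, Theorem 3.1], if MCP$(T,\Omega)$ has no solution, then these points $x_r$ form an EFE. The remaining assertions follow from Theorem 2.2. □

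We finally ask whether (FA) can be replaced by acyclicity of the values themselves. For separable sets there is a complete answer.

**Theorem 3.3** *For a nonempty separable weakly compact convex set $\Omega\subset X$, the following are equivalent.*

(i) GVI$(T,\Omega)$ *is solvable for every $T$ that satisfies* (WSC) *and has compact acyclic values in $X_s^*$.*

(ii) GVI$(T,\Omega)$ *is solvable for every bounded $T$ that satisfies* (WSC) *and whose values are points or arcs.*

(iii) *$\Omega$ has dimension at most one, or lies in no closed hyperplane.*

**Theorem 3.4** *In a Hilbert space of dimension $2^{\aleph_0}$, there are a weakly compact convex set $\Omega$ lying in no closed hyperplane and a bounded mapping $T$ satisfying* (WSC), *with points and arcs as values, such that* GVI$(T,\Omega)$ *has no solution.*

The negative assertions come from one construction, in which a circle is opened into a helix along a supporting functional.

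**Lemma 3.3** *Let $\Lambda:X\to\mathbb R^2$ be continuous and linear, let $c\in\Lambda(\Omega)$, and put $\ell(x)=\Lambda x-c$ and $Z=\{x\in\Omega:\ell(x)=0\}$. Let $f:Z\to X^*$ be a bounded mapping such that:*

(1) *$f(x)\notin\Lambda^*(\mathbb R^2)$ and $\langle f(x),u-x\rangle\ge0$ for all $x\in Z$ and $u\in\Omega$;*

(2) *$\langle f(x_n),u-x_n\rangle\to0$ for each $u\in\Omega$ and each sequence of distinct points $x_n\in Z$;*

(3) *for each $x\in Z$ and each $\theta$, some $u\in\Omega$ satisfies $\langle f(x),u-x\rangle=0$ and $\omega(\theta)\cdot\ell(u)<0$.*

*Define*

$$T(x)=\begin{cases}\{\Lambda^*(\ell(x)/|\ell(x)|)\},&x\in\Omega\setminus Z,\\ \{\Lambda^*\omega(\theta)+\theta f(x):0\le\theta\le2\pi\},&x\in Z.\end{cases}$$

*Then $T$ is bounded, satisfies* (WSC), *and has points and arcs as values, but* GVI$(T,\Omega)$ *has no solution.*

*Proof* Boundedness is clear. By (1), the parametrization of $T(x)$ for $x\in Z$ is injective, so this value is an arc. No solution has $x\in Z$, by (3). If $x\notin Z$ and $y\in T(x)$, then $\langle y,u-x\rangle=-|\ell(x)|<0$ for $u\in Z$. So there is no solution at all.

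Let $(x_n,y_n)\in\mathcal G_T$ and $x_n\overset{w}{\to}x\in\Omega$. Then $\ell(x_n)\to\ell(x)$. If $x\notin Z$, the $y_n$ converge in norm to the element of $T(x)$, and (1.1) holds.

Suppose that $x\in Z$. Write $y_n=\Lambda^*\omega(\theta_n)$ if $x_n\notin Z$, and $y_n=\Lambda^*\omega(\theta_n)+\theta_nf(x_n)$ otherwise, with $\theta_n\in[0,2\pi]$. Along a subsequence, $\theta_n\to\theta$ and one of three cases occurs: all $x_n$ equal $x$; all lie outside $Z$; or they are distinct points of $Z$. Put $y=\Lambda^*\omega(\theta)+\theta f(x)\in T(x)$. In the first case, $y_n\to y$ in norm. In the other two, (2) and (1) give

$$\lim_n\langle y_n,u-x_n\rangle=\omega(\theta)\cdot\ell(u)\le\langle y,u-x\rangle\quad\text{for all }u\in\Omega.$$

So the sequence is dominated. □

*Proof of Theorem 3.3* Clearly (i) implies (ii).

Assume (iii), and let $T$ be as in (i). If $M=X$, Corollary 3.1(ii) applies. If $\dim M\le1$, then each $T(x)|_M$ is a compact connected subset of a space of dimension at most one. It is therefore acyclic, and the same corollary applies. This proves (i).

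Suppose that (iii) fails. Since $\dim M\ge2$, there is a continuous linear map $\Lambda:X\to\mathbb R^2$ such that $\Lambda(\Omega)$ has an interior point $c$. Since $M\ne X$, some nonzero $f_0\in X^*$ is constant on $\Omega$. No nonzero member of $\Lambda^*(\mathbb R^2)$ is constant on $\Omega$. Thus $f\equiv f_0$ satisfies (1)–(3), and Lemma 3.3 shows that (ii) fails. □

*Proof of Theorem 3.4* Let $\Gamma$ have cardinality $2^{\aleph_0}$, and let $X=\mathbb R^2\oplus\ell^2(\Gamma)$, identified with its dual. Put $\Omega=D\times K$, where $D$ is the closed unit disc and

$$K=\{\xi\in\ell^2(\Gamma):\xi\ge0,\ \|\xi\|\le1\}.$$

The set $\Omega$ is convex and weakly compact, contains $0$, and spans $X$. So it lies in no closed hyperplane.

Each $\xi\in K$ has countable support, so $K$ has cardinality $2^{\aleph_0}$. Partition $\Gamma$ into uncountable sets $\Gamma_\xi$ indexed by $\xi\in K$, and choose $\gamma(\xi)\in\Gamma_\xi$ outside the support of $\xi$. The map $\gamma$ is injective.

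Let $\Lambda$ be the projection onto $\mathbb R^2$, let $c=0$, and put $f(0,\xi)=(0,e_{\gamma(\xi)})$, where $e_\gamma$ denotes a unit coordinate vector. For $x=(0,\xi)$ and $u=(\zeta,\xi')\in\Omega$, we have

$$\langle f(x),u-x\rangle=\xi'_{\gamma(\xi)}\ge0.$$

This gives (1). It also gives (2), because $\gamma$ is injective and $\xi'\in\ell^2(\Gamma)$. For (3), take $u=(-\omega(\theta),\xi)$. Lemma 3.3 completes the proof. □

We do not know a characterization like Theorem 3.3 for arbitrary nonseparable sets.
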